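# Sobolev acceleration for deep networks: hidden layers in finite time and at rate $1/n$

Claude

*Autonomous unpublished manuscript*

## Abstract

Sobolev training fits a network to the values and the input gradients of a target. We show that for ReLU networks it changes the order of convergence, at every depth and for a broad class of input densities. For almost every teacher of a given architecture, the $H^1$ loss grows linearly when a kink of the student is displaced. Its gradient flow, started near the teacher, therefore finds all kinks exactly in finite time. With noisy labels, a one-pass stochastic gradient method locates them to accuracy $\varepsilon$ from $O(1/\varepsilon)$ samples. This is optimal, and every method that sees only values needs $\Omega(1/\varepsilon^2)$ samples. When the kinks determine the hidden units, refitting the output layer on $n$ samples gives a predictor within $O_P(1/n)$ of an oracle that is told all hidden layers.

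## 1 Introduction

Sobolev training [5] adds the mismatch of input derivatives to the squared loss. It is often observed to converge faster and to generalize better than $L^2$ training. Oh, Lyu and Son [14] studied this *Sobolev acceleration* for shallow ReLU networks with Gaussian inputs. They compare condition numbers for one neuron, and report a doubled local rate for orthonormal teachers under symmetric initializations. They name deep networks and non-Gaussian inputs as the main open problem.

We give a local solution of this problem through a different mechanism. Move a kink of a ReLU network by a distance $\varepsilon$. The values change by $O(\varepsilon)$, which costs $O(\varepsilon^2)$ in squared loss. The gradient, however, is wrong by a constant on a slab of width $\varepsilon$, which costs order $\varepsilon$. Different kinks produce essentially disjoint slabs, so their errors cannot compensate for one another. *To first order, the $H^1$ loss supervises each hidden unit separately, however deep that unit lies.*

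This observation leads to the following results.

- For every architecture and almost every teacher, the $H^1$ loss is sharp across the manifold of students that have the teacher's kinks (Theorems 2.5 and 2.6).
- The $H^1$ flow reaches this manifold in finite time and stays on it. Its remaining convergence is exponential, and at least as fast as that of almost every $L^2$ trajectory (Theorem 2.7).
- A stochastic gradient method finds the kinks at rate $1/n$ from noisy, even slightly biased, labels. No estimator based on values can beat $1/\sqrt n$ (Theorem 2.8 and Corollary 2.9).
- If the kinks determine the hidden units, only the output layer contributes to the leading term of the prediction error (Theorem 2.10).

Two limitations should be stated at once. The results are local, with constants that depend on the teacher. They also concern the true gradient of the population loss, which has a boundary term that automatic differentiation omits. Section 3.2 shows that this term is essential.

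### 1.1 Related works

Besides [14], Sobolev training has been analyzed for very wide two-layer networks [4], kernel methods [12] and random features [8]. In those three regimes the features are essentially fixed. Milli et al. [13] use gradient jumps to recover two-layer networks from chosen noiseless queries. Our inputs are random and our labels are noisy.

For $L^2$ training, Zhou, Ge and Jin [21] prove local convergence of over-parameterized two-layer students. Xu and Du [20] prove a $\Theta(t^{-3})$ loss for a one-neuron teacher, and Akiyama and Suzuki [1] study the excess risk. That activation boundaries can determine a deep network is known from [15, 17], and they also drive the specialization results of [19]. Our rigidity condition is of this type.

Several general ideas are borrowed. Finite identification of a manifold across which a function is sharp comes from partial smoothness [10], and inequality (2) below is an aiming condition as in [7]. The rate $1/n$ is classical for locating a discontinuity [2, 11]. Our algorithm combines randomized smoothing [9] with restarts for sharp objectives [6]. To our knowledge, this structure and its consequences have not previously been established for the $H^1$ loss of deep networks.

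## 2 Theoretical results on Sobolev acceleration

### 2.1 Problem setup

Write $\sigma(t)=\max(t,0)$, $\langle x\rangle=1+|x|$ and $Dg=(g,\nabla_xg)$. The two population losses are
$$
\mathcal L(\theta)=\tfrac12\mathbb E\,(g_\theta-f)^2,\qquad \mathcal H(\theta)=\tfrac12\mathbb E\,|Dg_\theta-Df|^2 .
$$

**Assumption 2.1 (Student–teacher setting).** $f=g_{\theta^*}$ for some $\theta^*\in\mathbb R^P$.

**Assumption 2.2 (ReLU network of any depth).** There are $N$ hidden units, arranged in layers. Unit $i$ computes $z_i=\theta_i\cdot\varphi_i$ and $h_i=\sigma(z_i)$. The list $\varphi_i$ contains the constant $1$, the whole input $x$, or both, together with outputs of units in earlier layers. The output is $g_\theta=a\cdot\varphi_{\rm out}$, where $\varphi_{\rm out}$ is any sublist of $(1,x,h)$. All weights are trained. We also allow the variant, used in [14], in which $\varphi_{\rm out}$ contains only hidden units and $a$ is frozen with nonzero entries.

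**Assumption 2.3 (Input density).** The input $x\in\mathbb R^d$, $d\ge2$, has a continuous density with $0<p(x)\le C\langle x\rangle^{-d-5}$.

Constants $c,C$ may depend on the architecture, the teacher, the density and the noise level. They never depend on the accuracy or the sample size.

For a pattern $s\in\{0,1\}^N$, replace every $\sigma(z_j)$ by $s_jz_j$. This defines functions $z_i^s(\theta,x)$ and $g^s(\theta,x)$, affine in $x$ and polynomial in $\theta$. The hyperplanes $\{z_i^s(\theta,\cdot)=0\}$ form an arrangement $\mathcal A(\theta)$. Its relatively open pieces of dimensions $d$ and $d-1$ are its *cells* and *faces*. Every $z_i$ has constant sign on each of them.

Unit $i$ is *live* on a face $F$ if $z_i=0$ on $F$ and some path from $i$ to the output has all its intermediate units strictly positive on $F$. We call $\theta$ *clean* if the following hold.

- **(C1)** No $z_i^s(\theta,\cdot)$ vanishes identically.
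- **(C2)** The units that vanish on any given face lie in one layer.
- **(C3)** On each face, no nonempty set of live units has $\sum c_i=0$, where $c_i=\gamma_i|\nabla_x z_i|$ and $\gamma_i=\partial g/\partial h_i$.

Let $x_F\in F$ and let $s$ be the pattern on $F$, with vanishing units switched off. By (C2), for $(\theta',x)$ near $(\theta,x_F)$,
$$
g_{\theta'}(x)=g^s(\theta',x)+\sum_{i\text{ live on }F}\gamma_i(\theta')\,\sigma\big(z_i^s(\theta',x)\big), \tag{1}
$$
where the $\gamma_i$ are polynomials. Thus $c_i$ is the jump of the normal derivative caused by unit $i$.

The *kink set* $\Gamma(\theta)$ is the set of inputs at which $g_\theta$ is not locally affine. Define
$$
\mathcal M=\{\theta:\Gamma(\theta)=\Gamma(\theta^*)\},\qquad \mathcal Z=\{\theta:g_\theta=f\}\subset\mathcal M .
$$
Fix a point $x_0$ outside $\mathcal A(\theta^*)$. Let $B(\theta)$ list the vectors $\nabla_x z_i^s(\theta)/z_i^s(\theta,x_0)$, over all faces of $\mathcal A(\theta^*)$, their patterns $s$, and their live units $i$. These vectors are coordinates for the hyperplanes in (1).

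**Definition 2.4.** A clean $\theta^*$ is *regular* if, near $\theta^*$,

- **(R1)** every point of $\mathcal M$ is clean;
- **(R2)** $\mathcal M$ is a smooth submanifold, and $T_{\theta^*}\mathcal M=\ker dB(\theta^*)$;
- **(R3)** the map $\theta\mapsto g_\theta$ has constant rank on $\mathcal M$.

A clean $\theta^*$ is *rigid* if the following holds for each unit $i$: a linear combination of the entries of $\varphi_i(\theta^*,\cdot)$ that vanishes on all faces where $i$ is live is a multiple of $z_i(\theta^*,\cdot)$.

**Theorem 2.5.**

1. For every architecture, Lebesgue-almost every $\theta^*$ is regular.
2. Every rigid $\theta^*$ is regular. At each nearby point of $\mathcal M$, every hidden unit computes a positive multiple of the corresponding teacher unit.

Section 3.1 gives rigid networks of every depth, including over-parameterized ones.

### 2.2 Optimization landscape

Let $\pi$ be the nearest-point projection onto $\mathcal M$, and let $\rho(\theta)=|\theta-\pi\theta|$. We write $\partial\mathcal H$ for the Clarke subdifferential [3].

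**Theorem 2.6 (Sharpness).** Let $\theta^*$ be regular. There are $c>0$ and a ball $U$ around $\theta^*$ on which $\mathcal H$ is Lipschitz, such that for $\theta\in U$ and $\zeta\in\partial\mathcal H(\theta)$,
$$
\zeta\cdot(\theta-\pi\theta)\ge c\,\rho(\theta). \tag{2}
$$
If $\theta\in\mathcal M$, the component of $\zeta$ tangent to $\mathcal M$ is the gradient of the smooth function $\mathcal H|_{\mathcal M}$.

So the force pulling the kinks into place does not weaken as they approach the teacher's kinks.

### 2.3 Sobolev acceleration of gradient flow

The $H^1$ flow is the inclusion $\dot\theta\in-\partial\mathcal H(\theta)$. Local solutions exist because $\partial\mathcal H$ is upper semicontinuous with compact convex values. For $\theta\in\mathcal Z$, put
$$
\lambda_{\mathcal L}(\theta)=\min_{|v|=1,\ v\perp T_\theta\mathcal Z}\mathbb E\,(\partial_vg_\theta)^2,\qquad
\lambda_{\mathcal H}(\theta)=\min_{|v|=1,\ v\perp T_\theta\mathcal Z,\ v\in T_\theta\mathcal M}\mathbb E\,|D\partial_vg_\theta|^2 ,
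$$
where $\partial_v$ differentiates in $\theta$ and $\min\emptyset=\infty$. The second minimum is of a larger quantity over a smaller set, so $\lambda_{\mathcal H}\ge\lambda_{\mathcal L}$.

**Theorem 2.7.** Let $\theta^*$ be regular.

1. Every $H^1$ trajectory that starts close enough to $\theta^*$ satisfies
$$
\Gamma(\theta(t))=\Gamma(\theta^*)\qquad\text{for all }t\ge\rho(\theta(0))/c .
$$
It converges to a point $\theta^\infty\in\mathcal Z$, and $\limsup_{t\to\infty} t^{-1}\log\mathcal H(\theta(t))\le-2\lambda_{\mathcal H}(\theta^\infty)<0$.
2. For almost every initialization, if the flow $\dot\theta=-\nabla\mathcal L$ stays in $U$ and converges to $\theta^\infty\in\mathcal Z$, then $\limsup_{t\to\infty} t^{-1}\log\mathcal L(\theta(t))\ge-2\lambda_{\mathcal L}(\theta^\infty)$.

For a rigid teacher, all hidden units are thus exact up to scale after a finite time.

### 2.4 Sobolev acceleration from noisy samples

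We now observe independent samples $(x,y)$ with $y=Df(x)+\xi$, where
$$
\mathbb E\big[|\xi|^2\mid x\big]\le V,\qquad \big|\mathbb E[\xi\mid x]\big|\le\beta .
$$
The bias $\beta$ allows systematic label errors. One random directional derivative per sample is also covered: if $e$ is bounded and $\mathbb E\,ee^\top=I$, then $e\,(e\cdot\nabla f)$ is an unbiased gradient label.

Let $\ell(\theta)=\frac12|Dg_\theta(x)-y|^2$. A *step of scale $\delta$* draws a new sample and a uniform unit vector $u\in\mathbb R^P$, and sets
$$
\theta\leftarrow\theta-\frac{P\delta}{2}\,\big[\ell(\theta+\delta u)-\ell(\theta-\delta u)\big]\,u . \tag{3}
$$
This is a stochastic gradient step, with learning rate $\delta^2$, on the expected loss averaged over a $\delta$-ball of parameters.

Given a radius $r$, a failure probability $\alpha$ and an accuracy $\varepsilon<r$, let $J=\lceil\log_2(r/\varepsilon)\rceil$. For $0\le j<J$, set
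$$
R_j=2^{-j}r,\quad \alpha_j=\tfrac{\alpha}{30}\big(2^{-j/4}+2^{-(J-j)/4}\big),\quad \delta_j=c_1\alpha_jR_j,\quad T_j=\Big\lceil \frac{C_2}{\alpha_j^3R_j}\Big\rceil .
$$
Epoch $j$ performs steps of scale $\delta_j$. Their number is drawn uniformly from $\{0,\dots,T_j-1\}$.

**Theorem 2.8 (Rate $1/n$).** Let $\theta^*$ be regular. There are $\beta_0,c_0,c_1,C_2,C>0$ with the following property. Let $\beta\le\beta_0$, $\alpha\in(0,1)$ and $r=c_0\alpha^2$. From any start within distance $r$ of $\theta^*$, the algorithm uses at most $C\alpha^{-3}\varepsilon^{-1}$ samples. With probability at least $1-\alpha$, its output satisfies $\hat\theta\in U$ and $\rho(\hat\theta)\le\varepsilon$.

The next result compares this with all possible methods, each given the same warm start.

**Corollary 2.9 (Optimality and separation).** Almost every $\theta^*$ with $g_{\theta^*}$ not affine is the center of a ball $W$ with the following property. Let the teacher $\theta'\in W$ be unknown and the noise be standard Gaussian. As $\varepsilon\to0$, the minimax number of samples needed to estimate $B(\theta')$ within $\varepsilon$ with probability $2/3$ is
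$$
\Theta(1/\varepsilon)\ \text{ from values and gradients},\qquad \Omega(1/\varepsilon^2)\ \text{ from values alone}.
$$

Finally, keep the hidden layers of an estimate $\hat\theta_n$ and refit $a$ by minimizing the sum of $\ell$ over $n$ samples. Call the resulting function $\hat f_n$. Let $f_n^{\rm or}$ be the same least-squares fit using the *true* hidden layers.

**Theorem 2.10 (Oracle property).** Let $\theta^*$ be rigid, let the $m$ entries of $\varphi_{\rm out}(\theta^*,\cdot)$ be linearly independent, and let $\beta=0$. Fix $M$. On the event that $\hat\theta_n\in U$ and $\rho(\hat\theta_n)\le M/n$,
$$
\|\hat f_n-f_n^{\rm or}\|_{L^2(p)}=O_P(1/n).
$$
The estimate $\hat\theta_n$ may be computed from the same samples, for instance by Theorem 2.8.

**Remark 2.11.** Let $G_0\preceq G_1$ be the $L^2$ and $H^1$ Gram matrices of the true output features. For standard Gaussian noise, the central limit theorem gives the oracle coefficients asymptotic covariance $G_1^{-1}/n$. The limit law of $n\|f_n^{\rm or}-f\|^2$ therefore has mean $\operatorname{tr}(G_0G_1^{-1})\le m$. By Theorem 2.10, not knowing the hidden weights adds nothing at this order, however many there are.

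## 3 Examples

### 3.1 Rigid networks

**One hidden layer.** Suppose all input weight vectors and output weights are nonzero, and units that share a hyperplane have output weights of one sign. The network is then clean. It is rigid because a hyperplane determines an affine function up to scale.

**Any depth, with input connections.** Suppose $N\le d$, and every unit reads $x$ and has a path to the output. Then almost every teacher is rigid. Indeed, order the units by layer, and complete their linearly independent input forms to coordinates $(\eta_1,\dots,\eta_d)$. Let a combination $\psi$ of the entries of $\varphi_i$ vanish on the faces where $i$ is live. Then $\psi$ vanishes on the set $\{z_i=0,\ z_j>0\text{ for all }j>i\}$.

After subtracting a multiple of $z_i$, the function $\psi$ is a function of $\eta_{<i}$ plus a linear function of $\eta_{>i}$. On this set $\eta_{<i}$ is arbitrary and $\eta_{>i}$ ranges over an open set. Hence $\psi=0$.

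**Plain multilayer networks.** Take a fully connected network with biases and widths $d\ge n_1\ge\dots\ge n_L\ge2$. Almost every teacher near the network $z_i^{(l)}=h_i^{(l-1)}-1$, $h^{(0)}=x$, is rigid. For unit $i$ of layer $l$, look near the point with $x_i=l$ and all other coordinates $L+1$. There the unit has a live face, all earlier layers are active, and $x\mapsto h^{(l-1)}$ is an affine submersion. This one face determines the unit's weights up to scale.

**Wider students.** Replace units of a rigid network by identical copies that share the outgoing weights in generic positive proportions. Suppose at most one original unit vanishes on each face, as is generic. The new network is then clean and rigid.

If two copies $i,j$ feed only the output, the direction $v_i=u/a_i$, $v_j=-u/a_j$ has $\partial_vg=0$. For suitable $u$ it moves a live hyperplane, so $\lambda_{\mathcal L}=0$. Theorem 2.7 then contrasts exponential convergence with subexponential convergence.

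### 3.2 The shallow Gaussian model

Consider the model $g=\sum_{j\le K}\sigma(w_j\cdot x)$ of [14], with standard Gaussian inputs, $w_j^*=e_j$ and $K\ge3$. Tangent vectors to $\mathcal M$ give $\partial_vg=\sum_j v_j\sigma(x_j)$, so $\lambda_{\mathcal H}=1-\frac1{2\pi}$.

For an antisymmetric $K\times K$ matrix $v$ with zero row sums, $\partial_vg=\frac12\sum v_{ij}\operatorname{sgn}(x_i)x_j$. This gives $\lambda_{\mathcal L}\le\frac14-\frac1{2\pi}$. The asymptotic rate thus improves by a factor greater than $9$, with no symmetry of the initialization.

The flow studied in [14] is a different one. For one neuron at angle $\phi$ from the teacher,
$$
\mathcal H-\mathcal L=\tfrac14|w|^2+\tfrac14|w^*|^2-\frac{\pi-\phi}{2\pi}\,w\cdot w^* .
$$
The gradient formula in [14] is the expected output of automatic differentiation, which holds $\phi$ fixed. It omits the term $\frac{w\cdot w^*}{2\pi}\nabla\phi$, whose norm tends to $|w^*|/2\pi$ at the teacher.

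This omission matters. Take a unit teacher $w^*$ and two students $w_\pm=aw^*\pm be$, where $e\perp w^*$ is a unit vector and $b>0$. With $\phi=\arctan(b/a)$, the vector field of [14] gives
$$
\dot b=-\frac b{2\pi}\Big(4\phi+\sin2\phi-\frac{\sin\phi}{|w_+|}\Big)=O(b^2)\qquad\text{near }(a,b)=(\tfrac12,0).
$$
So $b$ decays no faster than $1/t$, whereas the true $H^1$ flow makes it zero in finite time. The update (3) retains the omitted term.

## 4 Conclusion

For ReLU networks, gradient labels turn the learning of kinks into the localization of discontinuities. This gives finite-time identification and the rate $1/n$ at any depth. For rigid teachers, it leaves the output layer as the only first-order statistical cost. Explicit bounds on the basin of attraction, and convergence from random initialization, remain open.

## Appendix A. Proofs of the theorems

Throughout, $U$ is a ball around $\theta^*$ that is shrunk finitely many times.

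### A.1 Two preliminary lemmas

We integrate along rays $x=x_0+\omega/t$, where $\omega\in S^{d-1}$ and $t>0$. Then $p(x)\,dx=q(\omega,t)\,dt\,d\omega$ with $q=p\,t^{-d-1}$. Since $\langle x\rangle\asymp1+1/t$, Assumption 2.3 gives
$$
\langle x\rangle^4q\le C\min(1,t^{-d-1}). \tag{4}
$$
On $U$, the numbers $z_i^s(\theta,x_0)$ are bounded away from zero, and
$$
t\,z_i^s(\theta,x)=z_i^s(\theta,x_0)\,(t-\tau_i^s),\qquad \tau_i^s=-\omega\cdot\frac{\nabla_x z_i^s(\theta)}{z_i^s(\theta,x_0)} . \tag{5}
$$
The roots $\tau_i^s$ are bounded and smooth in $\theta$. Let $\mathcal N_\delta(\theta)$ be the set of $x$ such that $|z_i^s(\theta,x)|\le\delta\langle x\rangle$ for some $i,s$.

**Lemma A.1.** For $\theta\in U$ and every $\omega$, we have $\int\langle x\rangle^4\mathbf 1_{\mathcal N_\delta(\theta)}\,q\,dt\le C\delta$. If also $\theta'\in U$ and $|\theta-\theta'|\le\delta$, then with $\mathcal N=\mathcal N_{C\delta}(\theta)$, almost everywhere,
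$$
|Dg_\theta-Dg_{\theta'}|\le C\big(\delta\langle x\rangle+\mathbf 1_{\mathcal N}\big),\qquad |\nabla_\theta g_\theta-\nabla_\theta g_{\theta'}|\le C\langle x\rangle(\delta+\mathbf 1_{\mathcal N}). \tag{6}
$$

*Proof.* By (5), points of $\mathcal N_\delta$ satisfy $|t-\tau_i^s|\le C\delta(1+t)$ for some $i,s$. For small $\delta$, such $t$ have total length $O(\delta)$, so (4) gives the first claim. For larger $\delta$ it follows from (4) directly.

Outside $\mathcal N$, each $z_i^s$ has the same sign at $\theta$ and $\theta'$. The two networks then have the same pattern, and we are comparing the same polynomial in $\theta$ at two points. Inside $\mathcal N$, use $|g_\theta-g_{\theta'}|\le C\delta\langle x\rangle$, $|\nabla_xg|\le C$ and $|\nabla_\theta g|\le C\langle x\rangle$. ∎

Write $\mathcal H=\int\mathcal H_\omega\,d\omega$, where $\mathcal H_\omega$ is the integral along one ray. By Lemma A.1, the functions $\mathcal H_\omega$ are Lipschitz on $U$, uniformly in $\omega$. Since $\langle x\rangle^2q\le Ct^2$ for $t\le1$, the part of $\mathcal H_\omega$ coming from $t<\kappa$ has Lipschitz constant $O(\kappa)$.

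**Lemma A.2.** Let $\theta^*$ be clean. A nearby $\theta$ lies in $\mathcal M$ if and only if $g_\theta$ is affine on every cell of $\mathcal A(\theta^*)$. In that case $B(\theta)=B(\theta^*)$.

*Proof.* Necessity is immediate. For the converse, choose a point $x_F$ in each face. For $\theta$ near $\theta^*$, formula (1) holds on a small ball around each $x_F$, every hyperplane in (1) meets that ball, and the subset sums in (C3) remain nonzero. Hence the kinks of $g_\theta$ in the ball are exactly these hyperplanes.

If $g_\theta$ is affine on cells, each of these hyperplanes must be the hyperplane of $F$. So $B(\theta)=B(\theta^*)$. Moreover, $\Gamma(\theta)$ and $\Gamma(\theta^*)$ both equal the union of the closures of the faces that have a live unit. ∎

### A.2 Proof of Theorem 2.5

*Part 1.* Call $(i,s)$ *realized* at $\theta$ if, at some input, $z_i=0$ and all other units have the strict signs prescribed by $s$. Consider the following conditions.

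- (i) (C1) holds, and hyperplanes that belong to different units are distinct.
- (ii) Every polynomial $\gamma_i$ that is not identically zero is nonzero at $\theta$, for each pattern.
- (iii) The set of realized pairs is constant near $\theta$.
- (iv) Every sublist of the rational maps $\theta\mapsto[z_i^s]$ (the projective class) and $\theta\mapsto g^s$ has differential of maximal rank.

Each fails only on a null semialgebraic set. For (i), vary the bias or the input weights of the later unit, and use $d\ge2$. For (ii) and (iv), the exceptions lie in proper algebraic sets. For (iii), the set where a given pair is realized is semialgebraic by the Tarski–Seidenberg theorem, so its boundary is null. Thus all four conditions hold on an open set $\Omega$ of full measure.

On $\Omega$, at most one unit vanishes on a face. If it is live, its $\gamma_i$ is a nonzero polynomial, because distinct paths give distinct monomials. So all points of $\Omega$ are clean, which gives (R1) for $\theta^*\in\Omega$.

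By (iv) and the constant rank theorem, $\{B=B(\theta^*)\}$ is locally a manifold with tangent space $\ker dB$. By Lemma A.2 it contains $\mathcal M$. Conversely, let $B(\theta)=B(\theta^*)$. The kinks of $g_\theta$ lie on the hyperplanes of live realized pairs. By (iii), these pairs are realized at $\theta^*$ and so appear in $B$. Their hyperplanes therefore belong to $\mathcal A(\theta^*)$, and Lemma A.2 gives $\theta\in\mathcal M$. This proves (R2).

On $\mathcal M$, the function $g_\theta$ is described by the list $G(\theta)$ of the affine functions $g^s(\theta,\cdot)$, where $s$ runs over the patterns of the teacher's cells. Its rank on $\mathcal M$ is $\operatorname{rank}d(B,G)-\operatorname{rank}dB$, which is constant by (iv). This proves (R3).

*Part 2.* A star denotes evaluation at $\theta^*$. Let $K_i=\{u:u\cdot\varphi_i^*\equiv0\}$, and choose a complement $N_i$ of $K_i\oplus\mathbb R\theta_i^*$. Write
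$$
\theta_i=\mu_i\Lambda_i^{-1}(\theta_i^*+k_i+\nu_i),\qquad \mu_i>0,\quad k_i\in K_i,\quad \nu_i\in N_i .
$$
Here $\Lambda_i$ is diagonal, with entry $\mu_j$ in the position of $h_j$ and $1$ elsewhere. Solving layer by layer shows that $(\mu,k,\nu)$ are smooth local coordinates for the hidden weights. If $\nu$ vanishes in all layers before unit $i$, induction gives
$$
z_i=\mu_i\,(z_i^*+\nu_i\cdot\varphi_i^*). \tag{7}
$$

If $\nu=0$, then $z_i=\mu_iz_i^*$ for all $i$, and $\theta\in\mathcal M$ by Lemma A.2. Conversely, let $\theta\in\mathcal M$, and suppose $i$ lies in the first layer with some $\nu_i\ne0$. Since $B(\theta)=B(\theta^*)$, equation (7) shows that $\nu_i\cdot\varphi_i^*$ vanishes on the live faces of $i$. Rigidity gives $\nu_i\in K_i\oplus\mathbb R\theta_i^*$, a contradiction. So locally $\mathcal M=\{\nu=0\}$.

The same argument applies to a vector in $\ker dB(\theta^*)$. Along the corresponding coordinate line, the hyperplane of (7) at a face is stationary to first order only if $\nu_i\cdot\varphi_i^*$ vanishes on that face. This proves (R2).

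On $\mathcal M$, all units have the same signs as at $\theta^*$. A face of $\mathcal A(\theta)$ on which a unit vanishes therefore overlaps a face of $\mathcal A(\theta^*)$ with the same vanishing and live units. So (C2) persists, and (C1) and (C3) persist by continuity. This proves (R1).

Finally, on $\mathcal M$ we have $g_\theta=(\Lambda_{\rm out}a)\cdot\varphi_{\rm out}^*$. The map $\theta\mapsto\Lambda_{\rm out}a$ is a submersion on $\mathcal M$, also when $a$ is frozen. This proves (R3). ∎

### A.3 Proof of Theorem 2.6

**Step 1: the loss along one ray.** Fix $\theta^\circ\in\mathcal M\cap U$. Let the student $\theta$ vary near $\theta^\circ$. For later use, also let the teacher $\theta'$ vary near $\theta^*$.

Almost every ray meets the hyperplanes of $\mathcal A(\theta^\circ)\cup\mathcal A(\theta^*)$ one at a time. Fix such a ray, take $\kappa>0$ below all its crossings, and let $\mathcal H^\kappa_\omega$ be the integral over $t\ge\kappa$.

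Away from small intervals around the crossings, both patterns are constant, so that part of the integral is polynomial in $(\theta,\theta')$. On those intervals, the integral of $\frac12(g_\theta-g_{\theta'})^2$ is $C^1$ by dominated convergence.

On the interval $[t_-,t_+]$ around one crossing, (1) and (5) give
$$
\nabla_x g_\theta-\nabla_x g_{\theta'}=b+\tfrac12\sum_i\Delta_i\operatorname{sgn}(t-\tau_i).
$$
The index $i$ runs over the live units of both networks, and $b,\Delta_i,\tau_i$ are smooth in $(\theta,\theta')$. At $(\theta^\circ,\theta^*)$ we have $\Delta_i=\tilde c_i\mathbf n$, where $\mathbf n$ is a common unit normal. Here $\tilde c_i=c_i$ for student units and $\tilde c_i=-c_i$ for teacher units.

Put $Q(t)=\int_{t_-}^tq$, $Q_i=Q(\tau_i)$ and $Q_+=Q(t_+)$. The $Q_i$ are $C^1$ in the parameters. Direct integration gives
$$
\begin{aligned}
\tfrac12\int_{t_-}^{t_+}|\nabla_x g_\theta-\nabla_x g_{\theta'}|^2q\,dt
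={}&\tfrac12|b|^2Q_++\tfrac12\,b\cdot\sum_i\Delta_i(Q_+-2Q_i)+\tfrac18\Big|\sum_i\Delta_i\Big|^2Q_+\\
&-\tfrac14\sum_{i,j}(\Delta_i\cdot\Delta_j)\,|Q_i-Q_j| .
\end{aligned}
$$
Consequently, near $(\theta^\circ,\theta^*)$,
$$
\mathcal H_\omega^\kappa=S-\tfrac14\sum_{\rm crossings}\ \sum_{i,j}(\Delta_i\cdot\Delta_j)\,|Q_i-Q_j|,\qquad S\in C^1. \tag{8}
$$

If $\theta^\circ=\theta^*$, then at the base point $b=0$, $\sum_i\Delta_i=0$, and all $Q_i$ agree. Every term of $S$ is then a product of two vanishing factors, or an integral of such products. So $\nabla S(\theta^*,\theta^*)=0$.

We use Clarke's directional derivative $h^\circ(\theta;v)=\max_{\zeta\in\partial h(\theta)}\zeta\cdot v$, which is a limit superior of difference quotients. Fatou's lemma and the uniform Lipschitz bound give
$$
\zeta\cdot v\le\int\mathcal H_\omega^\circ(\theta;v)\,d\omega\qquad\text{for all }\zeta\in\partial\mathcal H(\theta). \tag{9}
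$$

**Step 2: normal directions.** Suppose (2) fails for every $c$ and every ball. Then there are $\theta_n\to\theta^*$ outside $\mathcal M$ and $\zeta_n\in\partial\mathcal H(\theta_n)$ such that
$$
\limsup_n\,\zeta_n\cdot\nu_n\le0,\qquad \nu_n=(\theta_n-\pi\theta_n)/\rho(\theta_n).
$$
Along a subsequence, $\nu_n$ tends to a unit vector $\nu\perp T_{\theta^*}\mathcal M$.

Apply (8) with $\theta^\circ=\theta^*$. Let $\dot Q_i$ be the derivative of $Q_i$ at the base point when the student moves in direction $\nu$. It is zero for teacher units. By Lemma A.2, all the $Q_i$ at one crossing agree when the student is $\pi\theta_n$. Hence, at $\theta_n$,
$$
Q_i-Q_j=\rho(\theta_n)\big(\dot Q_i-\dot Q_j+o(1)\big),\qquad \nabla_\theta(Q_i-Q_j)\cdot\nu_n=\dot Q_i-\dot Q_j+o(1).
$$
It follows that any subgradients of $|Q_i-Q_j|$ at $\theta_n$, paired with $\nu_n$, tend to $|\dot Q_i-\dot Q_j|$. Indeed, if this limit is nonzero, the sign of $Q_i-Q_j$ is eventually that of $\dot Q_i-\dot Q_j$. If it is zero, the sign is irrelevant.

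The gradient of $S$ tends to zero, and so do the terms in which $\Delta_i\cdot\Delta_j$ is differentiated. Letting $\kappa\to0$, we obtain $\limsup_n\mathcal H^\circ_\omega(\theta_n;-\nu_n)\le-\Phi_\omega$, where
$$
\Phi_\omega=-\tfrac14\sum_{\rm crossings}\sum_{i,j}\tilde c_i\tilde c_j|\dot Q_i-\dot Q_j|
=\tfrac12\sum_{\rm crossings}\int_{\mathbb R}\Big(\sum_i\tilde c_i\mathbf 1\{u>\dot Q_i\}\Big)^2du\ \ge0 .
$$
The second equality is the energy-distance identity [18]. It follows by expanding the square and using $\sum_i\tilde c_i=0$.

Suppose some $\dot Q_i$ at a crossing is positive. The largest one is attained only by student units. Just to its left, the step function equals minus the sum of their $c_i$, which is nonzero by (C3). The case of a negative $\dot Q_i$ is symmetric. So $\Phi_\omega>0$ whenever some $\dot Q_i\neq0$.

By (R2), $dB(\theta^*)\nu\ne0$. Thus some live unit $i$ on some face $F$ has a nonzero component $\dot B$ of this vector. On rays through $F$, equation (5) gives $\dot Q_i=-q\,\omega\cdot\dot B$. This is nonzero for a set of $\omega$ of positive measure. By (9) and Fatou's lemma,
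$$
\liminf_n\,\zeta_n\cdot\nu_n\ge\int\Phi_\omega\,d\omega>0,
$$
a contradiction. This proves (2).

**Step 3: tangent directions.** On $\mathcal M$, the function $g_\theta$ is affine on fixed cells, with coefficients polynomial in $\theta$. So $\mathcal H|_{\mathcal M}$ is smooth and can be differentiated under the integral.

Let $\theta^\circ\in\mathcal M\cap U$ and $v\in T_{\theta^\circ}\mathcal M$. By (R1), Lemma A.2 applies at $\theta^\circ$, so the live hyperplanes of $\theta^\circ$ stay fixed along $\mathcal M$. The absolute values in (8) therefore vanish along $\mathcal M$, and $\nabla Q_i\cdot v=0$. Hence every subgradient of (8), paired with $v$, equals the derivative of $\mathcal H_\omega^\kappa|_{\mathcal M}$ along $v$.

Letting $\kappa\to0$ and using (9) gives $\zeta\cdot v\le d(\mathcal H|_{\mathcal M})v$. Replacing $v$ by $-v$ gives equality. ∎

### A.4 Proof of Theorem 2.7

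*Part 1.* While the trajectory is in $U$, inequality (2) gives $\dot\rho\le-c$ at almost every time at which $\rho>0$. So $\rho$ reaches zero by time $\rho(\theta(0))/c$ and stays zero. The speed is bounded, so this phase has length $O(\rho(\theta(0)))$.

Afterwards, $\dot\theta$ is tangent to $\mathcal M$ almost everywhere. By Theorem 2.6, the trajectory follows the smooth gradient flow of $\mathcal H|_{\mathcal M}$.

By (R3), $\mathcal Z$ is a submanifold of $\mathcal M$. At its points the Hessian of $\mathcal H|_{\mathcal M}$ is $v\mapsto\mathbb E|D\partial_vg|^2$, with kernel exactly $T\mathcal Z$. For $\theta\in\mathcal Z$ and any $\lambda<\lambda_{\mathcal H}(\theta)$, Taylor expansion normal to $\mathcal Z$ gives
$$
|\nabla(\mathcal H|_{\mathcal M})|^2\ge2\lambda\mathcal H\qquad\text{near }\theta;
$$
see also [16]. Applied at $\theta^*$, this bounds the remaining length by $C\sqrt{\mathcal H}$. So a trajectory that starts close enough stays in $U$ and converges to some $\theta^\infty\in\mathcal Z$. Applied at $\theta^\infty$, it gives the rate.

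*Part 2.* We have $\nabla\mathcal L=\mathbb E[(g_\theta-f)\nabla_\theta g_\theta]$, so
$$
\nabla\mathcal L(\theta)-\nabla\mathcal L(\theta')=\mathbb E\big[(g_\theta-g_{\theta'})\nabla_\theta g_\theta\big]+\mathbb E\big[(g_{\theta'}-f)(\nabla_\theta g_\theta-\nabla_\theta g_{\theta'})\big].
$$
Lemma A.1 now gives two facts. First, $\nabla\mathcal L$ is Lipschitz on $U$. Second, for $\bar\theta\in\mathcal Z\cap U$ and $\eta>0$, the map $\nabla\mathcal L(\theta)-A(\theta-\bar\theta)$ is $\eta$-Lipschitz on a ball around $\bar\theta$, where $A=\mathbb E[\nabla_\theta g_{\bar\theta}\nabla_\theta g_{\bar\theta}^\top]$. Extend this remainder to $\mathbb R^P$ with the same Lipschitz constant.

Put $\lambda=\lambda_{\mathcal L}(\bar\theta)$ and fix $\kappa>\lambda$. Let $E$ be the span of the eigenvectors of $A$ with eigenvalue at most $\lambda$. Then $\dim E=\dim\mathcal Z+k$ for some $k\ge1$, and $\operatorname{tr}(A|_E)=k\lambda$.

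For small $\eta$, the spectral gap makes the cone $\{|e_{E^\perp}|\le|e_E|\}$ forward invariant for differences $e$ of solutions. The flow therefore carries each translate of $E$ to a $1$-Lipschitz graph over $E$. The projected motion has vector field $-A|_E$ plus a $2\eta$-Lipschitz term. By Liouville's formula, it multiplies volumes by at least $e^{-(k\lambda+2\eta P)T}$ in time $T$.

Consider the solutions in this translate that converge to points of $\mathcal Z$ in the ball and satisfy $|\theta(t)-\theta^\infty|\le Me^{-\kappa t}$. At time $T$, their projections lie in a set of volume $O(e^{-k\kappa T})$. Take $2\eta P<k(\kappa-\lambda)$ and let $T\to\infty$. Their initial points form a null set in the translate. By Fubini's theorem, the union over all translates is null.

Now suppose a trajectory violates the claimed bound. Since $|\nabla\mathcal L|\le C\sqrt{\mathcal L}$, it converges at some rational rate $\kappa>\lambda_{\mathcal L}(\theta^\infty)$. For each $\kappa$, countably many of the balls above cover $\{\lambda_{\mathcal L}<\kappa\}$. The trajectory stays in one of them after some integer time, and the flow up to that time is bi-Lipschitz. So the exceptional initializations lie in a countable union of null sets. ∎

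### A.5 Proofs of Theorem 2.8 and Corollary 2.9

Let $\tilde{\mathcal H}=\mathbb E\ell$. Up to a constant, $\tilde{\mathcal H}-\mathcal H=-\mathbb E\big[\mathbb E[\xi\mid x]\cdot Dg_\theta\big]$, which is $C\beta$-Lipschitz by Lemma A.1. For small $\beta_0$, inequality (2) therefore holds for $\nabla\tilde{\mathcal H}$ almost everywhere, with constant $c/2$.

Let $U$ have radius $2r_0$, and stop the algorithm if it leaves the ball of radius $r_0$. For small $c_0$, all scales $\delta_j$ and the radius $r$ are below $r_0/2$.

**One step.** Let $\tilde{\mathcal H}_\delta$ be the average of $\tilde{\mathcal H}$ over $\delta$-balls. The divergence theorem gives $\nabla\tilde{\mathcal H}_\delta(\theta)=\frac P\delta\mathbb E[\tilde{\mathcal H}(\theta+\delta u)u]$. So the increment in (3) has mean $-\delta^2\nabla\tilde{\mathcal H}_\delta$, of norm at most $C\delta^2$. By Lemma A.1,
$$
\mathbb E\,|\ell(\theta+\delta u)-\ell(\theta-\delta u)|^2\le C\,\mathbb E\big[(\delta\langle x\rangle+\mathbf 1_{\mathcal N})^2(\langle x\rangle+|\xi|)^2\big]\le C\delta .
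$$
So the increment has second moment at most $C\delta^3$.

The map $\theta\mapsto\theta-\pi\theta$ is Lipschitz. Averaging (2) thus gives $\nabla\tilde{\mathcal H}_\delta\cdot(\theta-\pi\theta)\ge\frac c2\rho(\theta)-C\delta$. The next iterate $\theta^+$ satisfies $\rho(\theta^+)\le|\theta^+-\pi\theta|$. Hence
$$
\mathbb E\big[\rho(\theta^+)^2\mid\theta\big]\le\rho(\theta)^2-c\,\delta^2\rho(\theta)+C_1\delta^3 . \tag{10}
$$

**One epoch.** Take $c_1=c/(4C_1)$ and $C_2=4/(c\,c_1^2)$. Suppose epoch $j$ starts with $\rho\le R_j$. Sum (10) over $T_j$ steps, up to the stopping time, and average over the random length. At the end of the epoch,
$$
\mathbb E\big[\rho\,\mathbf 1_{\text{not stopped}}\big]\le\frac{R_j^2}{c\,\delta_j^2T_j}+\frac{C_1\delta_j}{c}\le\frac{\alpha_jR_j}{2}.
$$
By Markov's inequality, the epoch ends unstopped with $\rho>R_j/2$ with probability at most $\alpha_j$. Also $\sum_j\alpha_j\le\alpha/2$.

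**Staying in the ball.** Split the displacement of the stopped process into its drift and its martingale part. Its expected norm at the end is at most
$$
C\sum_j\Big(T_j\delta_j^2+\sqrt{T_j\delta_j^3}\Big)\le C\sum_j\frac{R_j}{\alpha_j}\le\frac{Cr}{\alpha}\sum_j2^{-3j/4}\le Cc_0\alpha .
$$
Stopping requires a displacement of at least $r_0/2$. For small $c_0$, it therefore has probability at most $\alpha/2$. So with probability at least $1-\alpha$, the output lies in $U$ and has $\rho\le2^{-J}r\le\varepsilon$.

**Sample size.** The number of samples is at most
$$
\sum_jT_j\le\frac{C}{\alpha^3r}\sum_{j<J}2^{j}\,2^{3(J-j)/4}\le\frac{C\,2^J}{\alpha^3r}\le\frac{C}{\alpha^3\varepsilon}.
$$
This proves Theorem 2.8. ∎

*Proof of Corollary 2.9.* Let $\theta^*\in\Omega$. We first check that the upper bound is uniform in the teacher.

For $\theta'$ near $\theta^*$, use the level set $\{B=B(\theta')\}$ in place of $\mathcal M$. Since $B$ has constant rank, these sets form a smooth foliation, and their projections are uniformly Lipschitz near $\theta^*$. Step 2 of A.3 applies to a sequence of teachers $\theta_n'\to\theta^*$. Indeed, each nontrivial crossing has one student unit and one teacher unit, and their $Q_i$ agree when $B(\theta)=B(\theta_n')$. So (2) holds with a common $c$ and $U$.

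Lemma A.1 is also uniform. Start the algorithm at the center of a small enough ball $W$, with $\alpha=1/3$. Since $B$ is Lipschitz, $B(\hat\theta)$ estimates $B(\theta')$ within $\varepsilon$ from $O(1/\varepsilon)$ samples.

For the lower bounds, $g_{\theta^*}$ has a live face, so $dB(\theta^*)\nu\ne0$ for some $\nu$. For a suitable $C$ and small $\varepsilon$, the teachers $\theta^*$ and $\theta'=\theta^*+C\varepsilon\nu$ satisfy $|B(\theta')-B(\theta^*)|>2\varepsilon$. A successful estimator distinguishes them, so their sample laws are at total variation distance at least $1/3$.

The Kullback–Leibler divergence per sample is $\mathcal L(\theta')=O(\varepsilon^2)$ for values. It is $\mathcal H(\theta')=O(\varepsilon)$ for values and gradients. Pinsker's inequality gives both bounds. ∎

### A.6 Proof of Theorem 2.10

Put $\delta=M/n$. By Theorem 2.5, the preactivations at $\pi\hat\theta_n$ are $\mu_iz_i^*$ with $\mu_i$ near $1$. Hence $|z_i(\hat\theta_n,x)-\mu_iz_i^*(x)|\le C\delta\langle x\rangle$. In particular, $\hat\theta_n$ has the teacher's pattern outside the *nonrandom* set $\mathcal N=\mathcal N_{C\delta}(\theta^*)$.

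Divide each hidden output feature of $\hat\theta_n$ by its $\mu_i$, which does not change the fitted function. As in (6), the resulting features $\hat\varphi$ satisfy
$$
|\hat\varphi-\varphi_{\rm out}^*|\le C\delta\langle x\rangle,\qquad |D\hat\varphi-D\varphi_{\rm out}^*|\le C\big(\delta\langle x\rangle+\mathbf 1_{\mathcal N}\big).
$$

Compare the normal equations of the two least-squares problems, divided by $n$. Their matrices, and their right-hand sides, differ by at most
$$
\frac Cn\sum_{k=1}^n\big(\delta\langle x_k\rangle+\mathbf 1_{\mathcal N}(x_k)\big)\big(\langle x_k\rangle+|\xi_k|\big).
$$
This bound does not involve $\hat\theta_n$, and it has expectation $O(\delta)$ by Lemma A.1.

By the law of large numbers, the oracle's matrix converges to the invertible matrix $G_1$, and its right-hand side is $O_P(1)$. The two coefficient vectors therefore differ by $O_P(1/n)$. Together with the bound on $|\hat\varphi-\varphi_{\rm out}^*|$, this gives $\|\hat f_n-f_n^{\rm or}\|_{L^2(p)}=O_P(1/n)$. ∎
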